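# An Occasionally Optimal Target Suffices for Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can often watch others act without seeing what they earn. In two-action bandits, such observations are known to guide exploration even when the observed agent, the *target*, is usually wrong. We show that they do so in every episodic decision problem. Suppose that the target follows the best of $N$ candidate policies with probability $\alpha$, and otherwise behaves arbitrarily. We give an algorithm with expected regret at most $2\sqrt{T\ln N/\alpha}+\ln N/\alpha$ over $T$ episodes. The bound does not depend on the episode length or on the number of states or actions, and it holds under partial observability and adversarial dynamics. For large classes it is optimal up to a constant, even among learners that see the target's rewards. We also determine the minimax regret for targets that cover the best policy only in part, and the price of not knowing $\alpha$. In stationary environments we obtain logarithmic gap-dependent regret and an efficient reduction to weighted behaviour cloning.

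## 1. Introduction

Exploration is a central obstacle in reinforcement learning (RL). Without structural assumptions, finding the best policy in a given class can take a number of episodes exponential in their length (Jia et al., 2023). *Imitation learning* avoids this obstacle when a teacher demonstrates the desired policy (Foster et al., 2024). *Observational learning* (Borsa et al., 2017) asks for less: the learner watches a target that is not trying to teach and may be incompetent. Durand et al. (2018) formalized this for bandits. Their Target-UCB algorithm is optimistic only about actions that the target has played more often than the learner. For two actions they give a logarithmic regret bound, which applies even to a target that picks the optimal action with only a small probability $\alpha$.

In this work we ask how far that phenomenon extends. With two actions, a learner could explore cheaply by itself. A target matters most when the learner cannot, because the actions are too many or the episodes too long. In such problems the learner may never reach a situation in which it has seen the target act, so it cannot replay what it saw. It may also be unable to clone the target, whose mistakes need not follow any learnable pattern.

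We introduce Target-Prod, which reinforces the learner's successful trajectories and occasionally treats a trajectory of the target as a success. Its regret is $O(\sqrt{T\ln N/\alpha})$ in any episodic problem. In terms of regret, such a target therefore makes RL no harder than a contextual bandit with $1/\alpha$ actions. We prove matching lower bounds. One of them addresses a question left open by Durand et al., namely whether a learner can detect that following the target is inefficient.

Earlier guarantees need a better target or more information. Jung et al. (2020) obtain bounded regret in bandits by copying a target that is almost always right. Joshi et al. (2025) compete with the demonstrator's own value, which may be very low here. Sriraman et al. (2026) query a noisy expert under conditions that identify the expert without rewards. Hybrid RL (Song et al., 2023) and learning from off-policy feedback (Gabbianelli et al., 2023) also rely on coverage of a single policy, but their data include rewards. The closest bounds in form are those of Krishnamurthy et al. (2020) for smoothed contextual bandits, which include a similar price of adaptivity. There, episodes have one step and all policies have bounded density with respect to a *known* measure. Here the covering distribution is unknown, may change in every episode, and is seen only through samples, after the learner has acted.

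## 2. Problem setting

Each episode $t=1,\dots,T$ produces a trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$ and a total reward in $[0,1]$. Observations $o_h$ and actions $a_h$ lie in countable sets. No Markov property is assumed. The case $H=1$ is the contextual bandit.

A policy $\pi$ maps partial trajectories to distributions over actions. Write $\pi(\tau):=\prod_h\pi(a_h\mid o_1,a_1,\dots,o_h)$. In episode $t$, its trajectory law and its value are

$$P_t^\pi(\tau)=e_t(\tau)\pi(\tau),\qquad V_t(\pi)=\sum_\tau P_t^\pi(\tau)\,\bar r_t(\tau).$$

Here $e_t(\tau)$ is the product of the conditional probabilities of the observations, and $\bar r_t(\tau)$ is the mean reward. Both are unknown. We write $P[\phi]$ for the mean of a function $\phi$ under a law $P$.

The learner is given a class $\Pi$ of $N\ge2$ policies. In episode $t$ it generates a trajectory $\tau_t$ and receives a reward $r_t$. It then sees a target trajectory $\tilde\tau_t$ with law $Q_t$, and no reward for it. The two trajectories may be correlated.

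An adversary who knows the past chooses the environment and $Q_t$ before each episode. Let $E_t$ denote expectation given the past and these choices. The regret against an unknown comparator $\pi^\star\in\Pi$, fixed in advance, is

$$R(T):=\sum_{t=1}^T\big(V_t(\pi^\star)-E_t[r_t]\big).$$

We abbreviate $P_t^\star:=P_t^{\pi^\star}$. The class need not contain the target's policy or a globally optimal policy.

## 3. Algorithm

For a distribution $w$ on $\Pi$, let $\bar w(\tau):=\sum_\pi w(\pi)\pi(\tau)$. Drawing a policy from $w$ and following it throughout episode $t$ gives the trajectory law $e_t\bar w$. Algorithm 1 keeps one weight for each policy and each guess $\beta$ of the quality of the target.

**Algorithm 1** Target-Prod.

*Parameters:* an imitation rate $\theta>0$, and a distribution $\nu$ on a countable set of guesses $\beta\in(0,1]$.

*Initialization:* $W_1(\pi,\beta)=\nu(\beta)/N$.

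For $t=1,2,\dots$:

1. Set $w_t(\pi)\propto\sum_\beta\frac{\theta\beta}{1+\theta\beta}W_t(\pi,\beta)$.
2. Follow a policy drawn from $w_t$. Obtain $\tau_t$ and $r_t$.
3. Select $\sigma=\tau_t$ with probability $\frac{r_t}{1+\theta}$, select $\sigma=\tilde\tau_t$ with probability $\frac{\theta}{1+\theta}$, and otherwise select nothing.
4. If nothing is selected, keep the weights. Otherwise set, with $0/0:=0$,

$$W_{t+1}(\pi,\beta)=W_t(\pi,\beta)\,\frac{1+\theta\beta\,\pi(\sigma)/\bar w_t(\sigma)}{1+\theta\beta}.$$

### 3.1 Intuition

With a single guess, step 4 moves $w_t$ slightly towards its Bayesian posterior given $\sigma$. Reinforcement alone can fail. If the learner rarely generates the trajectories of $\pi^\star$, then $\pi^\star$ loses weight whenever another policy succeeds. However, the ratio $\pi^\star(\sigma)/\bar w_t(\sigma)$ is large on exactly these neglected trajectories, so $\pi^\star$ gains a great deal when the target produces one. This carries the conditional optimism of Durand et al. from actions to policies.

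The update itself has a long history. It extends the rule of Cross (1973), and it is the Soft-Bayes form (Orseau et al., 2017) of Prod (Cesa-Bianchi et al., 2007), with multiple rates as in Gaillard et al. (2014). Zimmert and Marinov (2024) analyze Prod in bandits, and Reddy et al. (2020) treat demonstrations as successes. What we add is that imitation of a weak target cancels the whole cost of insufficient exploration.

### 3.2 Regret upper-bound

**Definition 1 (Uncovered mass.)** For $\alpha\in(0,1]$, let

$$\delta_t(\alpha):=\sum_\tau\big(P_t^\star(\tau)-Q_t(\tau)/\alpha\big)^+ .$$

This is the hockey-stick divergence between $P_t^\star$ and $Q_t$. It lies in $[0,1]$ and is nondecreasing in $\alpha$. The main case is the one in which it vanishes.

**Assumption 1 ($\alpha$-optimal target.)** For all $t$ and $\tau$, $Q_t(\tau)\ge\alpha P_t^\star(\tau)$.

The next theorem holds for every target. Under Assumption 1, its last term is zero.

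**Theorem 2** *Let $\nu(\alpha)>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, Target-Prod satisfies, simultaneously for all $T$,*

$$R(T)\le\theta T+\frac{1+\theta}{\theta\alpha}\ln\frac{N}{\nu(\alpha)\zeta}+\sum_{t=1}^T\delta_t(\alpha).$$

*For each $T$, the same inequality holds in expectation with $\zeta$ replaced by $1$.*

**Corollary 3** *Let $D_\alpha:=\sum_{t\le T}E[\delta_t(\alpha)]$.*

*(i) With $\nu(\alpha)=1$ and $\theta=\sqrt{\ln N/(\alpha T)}$,*

$$E[R(T)]\le2\sqrt{\frac{T\ln N}{\alpha}}+\frac{\ln N}{\alpha}+D_\alpha .$$

*(ii) Let $0<B\le T$. With $\theta=B/T$ and $\nu(2^{-k})=\frac1{(k+1)(k+2)}$ for $k\ge0$, we have for every $\alpha\in(0,1]$*

$$E[R(T)]\le B+\frac{4T}{\alpha B}\Big(\ln N+2\ln\log_2\frac8\alpha\Big)+D_\alpha .$$

**Remark 4** The algorithm reads at most $\theta T$ target trajectories in expectation. Consider a fixed environment satisfying Assumption 1. By (i), the average of the distributions $w_t$ is within $\varepsilon$ of $\pi^\star$ in expected value after $O(\ln N/(\alpha\varepsilon^2))$ episodes. Only $O(\ln N/(\alpha\varepsilon))$ target trajectories are used.

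### 3.3 Proof outline

The full proof is in Appendix A. The total weight never exceeds one, so it suffices to control $1/W_t(\pi^\star,\alpha)$. With $\lambda=\theta\alpha$, define

$$\phi_t(\tau):=\frac{\lambda\pi^\star(\tau)}{\bar w_t(\tau)+\lambda\pi^\star(\tau)}\in[0,1].\tag{1}$$

This function is close to one on the trajectories that the learner neglects. Up to a common factor, the expected progress in episode $t$ has two parts:

- reinforcement contributes at least the regret of the episode, minus $P_t^\star[\phi_t]$;
- imitation contributes at least $P_t^\star[\phi_t]-\delta_t(\alpha)-\theta$.

An analysis without a target must bound a term like $P_t^\star[\phi_t]$, and this is where the number of action sequences enters. Here the term cancels.

## 4. Target policy

We describe three kinds of target to which these bounds apply.

### 4.1 $\alpha$-optimal

Assumption 1 holds if the target follows $\pi^\star$ for the whole episode with probability $\alpha$. In the other episodes it may use private information or follow a misleading policy from $\Pi$. For $\alpha\le1/2$ it can follow such a decoy as often as $\pi^\star$, so imitation alone cannot succeed.

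For $H=1$ and deterministic $\pi^\star$, it is enough that the target picks the action of $\pi^\star$ with probability at least $\alpha$ in every context. With a single context, this is the family in Section 4.2 of Durand et al. (2018). A uniformly random target on $K$ actions has $\alpha=1/K$, and Corollary 3 then recovers the $O(\sqrt{KT\ln N})$ rate of Exp4 (Auer et al., 2002).

### 4.2 Partial coverage

A target may be useful in most situations and nearly useless in a few. Suppose, for example, that we know only $P_t^\star[P_t^\star/Q_t]\le C$. Markov's inequality gives $\delta_t(\alpha)\le C\alpha$. Optimizing Corollary 3(i) over $\alpha$ then gives regret $O((CT^2\ln N)^{1/3})$. Similarly, a target that is itself learning, and becomes $\alpha$-optimal only after $t_0$ episodes, adds at most $t_0$ to the bound.

### 4.3 Average of neighbours

A learner with $m$ neighbours can use a uniformly chosen one as its target. If neighbour $i$ is $\alpha_i$-optimal, with $\alpha_i=0$ allowed, then the target is $\frac1m\sum_i\alpha_i$-optimal. Neighbours may also be specialists. If for each trajectory some neighbour satisfies the inequality in Assumption 1, then the average is $\alpha/m$-optimal.

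In a contextual bandit with $K$ actions, the learner can simulate a uniformly random neighbour in its own context. Averaging it with the real target gives quality $\frac12\max\{\alpha,1/K\}$. Corollary 3(ii) then protects the learner even from a target that is always wrong.

## 5. Regret lower-bounds

Sections 5.1 and 5.2 concern large classes: we assume $T\ge T_0$ and $N\ge T^2$. The constants $T_0$ and $c>0$ are universal. The hard problems there are stationary contextual bandits in which $\pi^\star$ is optimal and the learner knows the target's policy. Proofs are in Appendix B.

### 5.1 Dependence on the target

A *profile* is a nondecreasing function $\delta:(0,1/2]\to[0,1]$. Consider the problems in which $\delta_t(\alpha)\le\delta(\alpha)$ for all $t$ and all $\alpha\le1/2$. Let $\mathcal R(T,N,\delta)$ be the minimax expected regret over these problems, for the worst class of size $N$.

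**Theorem 5** *For every profile, $c\Psi\le\mathcal R(T,N,\delta)\le3\Psi$, where*

$$\Psi:=\min\Big\{T,\ \inf_{0<\alpha\le1/2}\Big(\sqrt{T\ln N/\alpha}+T\delta(\alpha)\Big)\Big\}.$$

### 5.2 Unknown rewards and unknown quality

**Theorem 6** *Let $\alpha\le1/2$ and $\Phi:=\min\{T,\sqrt{T\ln N/\alpha}\}$. There is a class of $N$ policies for which the following hold.*

*(i) Every learner has expected regret at least $c\Phi$ on some problem with an $\alpha$-optimal target, even if it also observes the target's rewards.*

*(ii) Let $0<B\le\Phi/512$. Suppose that a learner, which does not observe these rewards, has expected regret at most $B$ whenever the target is $\frac12$-optimal. Then on some problem with an $\alpha$-optimal target,*

$$E[R(T)]\ge c\min\Big\{T,\frac{T\ln N}{\alpha B}\Big\}.$$

By (i), hiding the rewards of an $\alpha$-optimal target costs only a constant factor in the worst case. By (ii), the trade-off in Corollary 3(ii) is optimal up to constants for $\sqrt{T\ln N}\le B\le\Phi/512$.

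In particular, a learner that takes full advantage of good targets pays a factor $1/\alpha$ on poor ones, where knowledge of $\alpha$ would give $1/\sqrt\alpha$. The target behaves identically in all the problems used in the proof, so no test on its actions alone can reveal its quality.

### 5.3 Covering states is not enough

Assumption 1 concerns whole trajectories. It cannot be replaced by the state–action coverage that is usual in offline RL.

**Proposition 7** *Let $T\le2^{H-2}$. There are a class $\Pi$ of $2^H$ policies and a family of Markov decision processes with the following properties. In each process, $\Pi$ contains an optimal policy $\pi^\star$, and the target visits every state–action pair with at least $1/8$ of the probability with which $\pi^\star$ does. Yet every learner has expected regret at least $T/2$ in one of these processes.*

## 6. Stationary environments

Suppose now that the environment is the same in all episodes, that $\pi^\star$ maximizes the value $V$ over $\Pi$, and that Assumption 1 holds. The learner knows $\alpha$ and $T\ge2$. Proofs are in Appendix C.

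### 6.1 Logarithmic regret

Logarithmic regret extends from two actions to all episodic problems with a gap.

**Theorem 8** *Let $\Delta:=V(\pi^\star)-\max_{\pi\ne\pi^\star}V(\pi)>0$. There is an algorithm that does not know $\Delta$ and satisfies*

$$E[R(T)]=O\Big(\frac{\ln(NT)}{\alpha\Delta}\Big).$$

### 6.2 Reduction to behaviour cloning

Target-Prod enumerates $\Pi$. This can be avoided for deterministic policies, where $\pi(\tau)\in\{0,1\}$ records whether $\pi$ agrees with all the actions in $\tau$. A *cloning oracle* takes trajectories $\sigma_i$ with weights $y_i\ge0$ and returns a policy in $\Pi$ maximizing $\sum_iy_i\pi(\sigma_i)$.

**Theorem 9** *Suppose also that the policies in $\Pi$ are deterministic and that $Q_t=Q$ for all $t$. There is an algorithm that makes $O(\sqrt{T/\alpha})$ calls to a cloning oracle, evaluates only the policies that the oracle returns, and satisfies*

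$$E[R(T)]=O\Big(\ln^2T\,\sqrt{T\ln(NT)/\alpha}\Big).$$

The algorithm charges each exploratory policy for its estimated regret, following Agarwal et al. (2014). The main difficulty is that the selected policies can overfit the target's trajectories. We select them in rounds, with fresh samples and slowly rising thresholds, and show that the number of new policies halves in each round.

## 7. Conclusion and future work

Watching a target that is right with probability $\alpha$ replaces the number of action sequences by $1/\alpha$ in the regret of episodic RL. The learner needs no rewards from the target, no model of its mistakes, and no structure in the environment.

Several limitations remain. Theorems 5 and 6 are worst-case statements for $N\ge T^2$ and $\alpha\le1/2$, and particular classes can be easier. Theorem 9 requires stationarity and an exact oracle. Assumption 1 holds episode by episode, so it does not include every target allowed by the cumulative-count condition of Durand et al. Finally, we do not know whether learners that watch only one another can share the cost of exploration in this generality.

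## Appendix A. Regret upper-bound

### A.1 Total weight

Let $Z_t$ be the normalizing constant in step 1. An update with $\sigma$ changes the total weight by

$$\sum_{\pi,\beta}W_t(\pi,\beta)\frac{\theta\beta}{1+\theta\beta}\Big(\frac{\pi(\sigma)}{\bar w_t(\sigma)}-1\Big)=Z_t\Big(\sum_\pi w_t(\pi)\frac{\pi(\sigma)}{\bar w_t(\sigma)}-1\Big)\le0.$$

Hence $W_t^\star:=W_t(\pi^\star,\alpha)\le1$ for all $t$. Positive weights stay positive, so $\bar w_t(\tau)=0$ implies $\pi^\star(\tau)=0$.

### A.2 One episode

Let $\lambda=\theta\alpha$, let $\phi_t$ be as in (1), and let $P_t=e_t\bar w_t$ be the law of $\tau_t$. If $\sigma$ is selected, then

$$W_t^\star/W_{t+1}^\star=(1+\lambda)(1-\phi_t(\sigma))\le1+\lambda-\phi_t(\sigma).$$

If nothing is selected, the ratio is $1$. Averaging over step 3 and over the two trajectories gives

$$E_t\Big[\frac{W_t^\star}{W_{t+1}^\star}\Big]\le1+\frac{\lambda E_t[r_t]-P_t[\bar r_t\phi_t]+\theta\lambda-\theta Q_t[\phi_t]}{1+\theta}.\tag{2}$$

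Only the marginal law of each trajectory is used here.

*Reinforcement.* By (1), $\bar w_t\phi_t=\lambda\pi^\star(1-\phi_t)$. Multiply by $e_t\bar r_t$, sum over trajectories, and use $\bar r_t\le1$:

$$P_t[\bar r_t\phi_t]=\lambda P_t^\star[\bar r_t(1-\phi_t)]\ge\lambda\big(V_t(\pi^\star)-P_t^\star[\phi_t]\big).\tag{3}$$

*Imitation.* Since $0\le\phi_t\le1$, Definition 1 gives $P_t^\star[\phi_t]-Q_t[\phi_t]/\alpha\le\delta_t(\alpha)$. Therefore

$$\theta Q_t[\phi_t]\ge\lambda\big(P_t^\star[\phi_t]-\delta_t(\alpha)\big).\tag{4}$$

Let $x_t:=\frac{\lambda}{1+\theta}\big(V_t(\pi^\star)-E_t[r_t]-\theta-\delta_t(\alpha)\big)$, which is determined before the episode is played. Substituting (3) and (4) into (2) yields

$$E_t[W_t^\star/W_{t+1}^\star]\le1-x_t\le e^{-x_t}.$$

### A.3 Putting everything together

The process $M_T:=(W_1^\star/W_{T+1}^\star)\exp(\sum_{t\le T}x_t)$ is a positive supermartingale with $M_0=1$. Since $W_{T+1}^\star\le1$,

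$$\frac{\lambda}{1+\theta}\Big(R(T)-\theta T-\sum_{t\le T}\delta_t(\alpha)\Big)=\sum_{t\le T}x_t\le\ln\frac N{\nu(\alpha)}+\ln M_T.$$

Ville's inequality gives $\sup_TM_T\le1/\zeta$ with probability at least $1-\zeta$. Jensen's inequality gives $E[\ln M_T]\le0$. This proves Theorem 2.

Corollary 3(i) follows by substitution. For (ii), apply the theorem at the guess $2^{-k}$, where $k=\lceil\log_2(1/\alpha)\rceil$. Then use $\alpha/2<2^{-k}\le\alpha$, the monotonicity of $\delta_t$, $1+\theta\le2$, and $k+2\le\log_2(8/\alpha)$. ∎

## Appendix B. Regret lower-bounds

### B.1 A family of contextual bandits

The use of a safe action follows Lattimore (2015). For adversarial bandits with expert advice, the sharp lower bound is due to Chase et al. (2025). We need a stochastic version that also controls the trade-off between problems, and we prove it directly.

Fix $\alpha\le1/2$, $d\in[T^{-1/2},1]$ and $\varepsilon\in(0,1/8]$. Set

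$$K=\min\{\lfloor1/(2\alpha)\rfloor,T\},\qquad\rho=d/4,\qquad q=\rho/K,\qquad u=\tfrac12+2\varepsilon q.$$

Then $K\ge\min\{1/(4\alpha),T\}$ and $u\le\frac12+\frac\varepsilon2\le\frac9{16}$.

The actions are $0,\dots,K$. A context $x$ has $N-1$ independent coordinates. Each is $0$ with probability $1-\rho$, and otherwise uniform on $\{1,\dots,K\}$. The policies are $\pi_0\equiv0$ and $\pi_j(x)=x_j$ for $1\le j<N$.

Action $0$ always pays $\frac12+\varepsilon$. An action $a\ne0$ pays a Bernoulli reward with mean

- $u$ in environment $0$;
- $\frac12+2\varepsilon\mathbb I\{a=x_j\}$ in environment $j\ge1$.

The comparator in environment $j\ge0$ is its optimal policy $\pi_j$.

The target draws its own independent context. It plays $0$ with probability $1/2$, and each other action with probability $1/(2K)\ge\alpha$. It is thus $\alpha$-optimal in every environment, and $\frac12$-optimal in environment $0$. At every level up to $1/2$, its uncovered mass is at most $\rho$.

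**Lemma 10** *Let $0<m\le\rho T/4$ and $84\varepsilon^2qm\le\ln N$. If a learner has expected regret at most $\varepsilon m/4$ in environment $0$, then it has expected regret at least $\varepsilon\rho T/64$ in another environment. If $84\varepsilon^2q(m+T)\le\ln N$, this remains true when the learner observes the target's rewards.*

*Proof.* Let $\mathbb P_j$ be the law of the interaction in environment $j$. Let $\mathcal E$ be the event that the learner plays at most $m$ nonzero actions. Each such action costs at least $\varepsilon/2$ in environment $0$, so Markov's inequality gives $\mathbb P_0(\mathcal E)\ge1/2$.

Index by $s$ the plays whose rewards are observed. There are $T$ or $2T$ of them, with independent contexts $x_s$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is

$$L_j=\prod_{s:a_s\ne0}\Big(1+2\varepsilon\big(\mathbb I\{a_s=x_{s,j}\}-q\big)\frac{r_s-u}{u(1-u)}\Big).$$

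Fix a deterministic sequence $(a_s,r_s)$ compatible with $\mathcal E$, and let only the contexts be random. The $L_j$ are then nonnegative and i.i.d. with mean $1$. Each factor has second moment at most $1+4\varepsilon^2q(16/7)^2\le e^{21\varepsilon^2q}$. There are at most $m$ factors, or $m+T$ if the target's rewards are observed. Hence $E[L_j^2]\le N^{1/4}$.

For $n$ nonnegative i.i.d. variables with mean $1$ and second moment $v$, the average is below $1/2$ with probability at most $e^{-n/(8v)}$. This follows from Chernoff's method and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

There are at most $(3T)^{2T}$ sequences $(a_s,r_s)$. So, outside a set of contexts of probability

$$(3T)^{2T}\exp\big(-(N-1)N^{-1/4}/8\big)\le1/4,$$

the average of the $L_j$ is at least $1/2$ for all compatible sequences at once. The last inequality uses $N\ge T^2$ and $T\ge T_0$. On $\mathcal E$, these sequences include the one that actually occurs. Therefore

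$$\frac1{N-1}\sum_{j\ge1}\mathbb P_j(\mathcal E)\ge\frac12\Big(\frac12-\frac14\Big)=\frac18 .$$

Choose $j$ with $\mathbb P_j(\mathcal E)\ge1/8$. By Chebyshev's inequality, at least $\rho T/2$ of the learner's contexts have $x_j\ne0$, except with probability $4/(\rho T)\le1/16$. So with probability at least $1/16$, the learner plays $0$ in at least $\rho T/4$ such contexts. Each of these plays costs $\varepsilon$, and no play has negative cost. ∎

### B.2 Proof of Theorem 5

Write $f(\alpha)=\sqrt{T\ln N/\alpha}$. If $f(\alpha)\le T$, then $\ln N/\alpha\le f(\alpha)$. The upper bound therefore follows from Corollary 3(i) and $R(T)\le T$.

For the lower bound, let $\alpha_0=\sup\{\alpha\le1/2:T\delta(\alpha)\le f(\alpha)\}$, which is positive. Since $f$ is continuous and $\delta$ is nondecreasing,

$$\Psi\le2\min\{T,f(\alpha_0)\},\qquad T\delta(\alpha)\ge f(\alpha_0)\ \text{ for }\alpha_0<\alpha\le1/2 .$$

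Use the family of B.1 with $\alpha_0$ and $d=\min\{1,f(\alpha_0)/T\}$. Its uncovered mass is zero up to level $\alpha_0$. At levels $\alpha\in(\alpha_0,1/2]$ it is at most $d\le\delta(\alpha)$. The family thus respects the profile.

Take $m=\rho T/4$ and $\varepsilon=\min\{1/8,\sqrt{\ln N/(21q\rho T)}\}$. By Lemma 10, some environment forces expected regret at least

$$\frac{\varepsilon\rho T}{64}=\frac1{64}\min\Big\{\frac{dT}{32},\sqrt{\frac{KT\ln N}{21}}\Big\}\ge c\Psi.\qquad∎$$

### B.3 Proof of Theorem 6

Take $d=1$, so that $\rho=1/4$.

For (i), apply the second part of Lemma 10 with $m=T/16$ and $\varepsilon=\min\{1/8,\sqrt{\ln N/(168qT)}\}$. Some environment forces expected regret at least $\varepsilon T/256\ge c\Phi$.

For (ii), take $\varepsilon=\min\{1/8,\ln N/(336qB)\}$ and $m=4B/\varepsilon$. Then $84\varepsilon^2qm\le\ln N$, and

$$\varepsilon\rho T=\min\Big\{\frac T{32},\frac{KT\ln N}{336B}\Big\}.$$

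Since $B\le\Phi/512$ and $KT\ln N\ge\Phi^2/4$, this quantity is at least $16B$. Equivalently, $m\le\rho T/4$. By hypothesis, the regret in environment $0$ is at most $B=\varepsilon m/4$. Lemma 10 gives regret at least $\varepsilon\rho T/64$ in another environment. The claim follows from $K\ge\min\{1/(4\alpha),T\}$ and $B\le T$. ∎

### B.4 Proof of Proposition 7

Let $\Pi$ consist of the fixed action sequences in $\{0,1\}^H$, and draw one of them, $b$, uniformly. Each layer has $2S$ states, of which a uniformly random half are *good*. Besides $0$ and $1$, there are $S$ actions called keys. Each state is assigned an independent uniform key.

An action at step $h$ *succeeds* if it is the key of the current state, or if the state is good and the action is $b_h$. Success leads to a uniform good state of the next layer, and failure to a uniform bad one. Episodes start at a uniform good state. The reward is $1$ if the last action succeeds, and $0$ otherwise. Thus $b$ has value $1$.

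The target plays the key with probability $1/2$, and each of $0$ and $1$ with probability $1/4$. It visits each good state with probability at least $1/(2S)$, and then plays $b_h$ with probability $1/4$. This gives the stated coverage.

Reveal the type and key of a state only when either agent first visits it. Each of the $2TH$ visits repeats a state with probability at most $2T/S$. Otherwise the state is uniform among the unvisited states of its layer, whatever its type. Its key is then fresh, and the learner guesses it with probability at most $1/S$.

Up to an event of probability $O(T^2H/S)$, the interaction therefore coincides with an idealized one. In it, states and target actions carry no information about $b$, and the learner is rewarded only for playing exactly $b$. The probability of any reward in the idealized interaction is at most $T2^{-H}\le1/4$. For large $S$, the regret averaged over the family is at least $T/2$. ∎

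## Appendix C. Stationary environments

Write $V^\star=V(\pi^\star)$. Both algorithms below stop when episode $T$ ends.

### C.1 Proof of Theorem 8

We test a candidate against a learner run on the remaining policies, an idea also used by Dann et al. (2023). Let $\Lambda=\ln(NT^2)$. In stage $k=1,2,\dots$, put $\varepsilon=2^{-k}$ and $n=\lceil2\Lambda/(\alpha\varepsilon^2)\rceil$. A *run* is a fresh copy of Target-Prod with $\theta=\varepsilon$ and $\nu(\alpha)=1$. Each stage has two runs.

1. Run on $\Pi$ for $n$ episodes. Let $\hat v$ be the average reward, and let $\hat\pi$ maximize $\sum_tw_t(\pi)$.
2. Run on $\Pi\setminus\{\hat\pi\}$ for at most $n$ episodes. Let $S_s$ be the sum of $\hat v-r_t$ over the first $s$ of them. As soon as $S_s>4\varepsilon n$, commit to $\hat\pi$ for all remaining episodes.

By Theorem 2, a run whose class contains $\pi^\star$ has regret at most $2\varepsilon n$ at all times, except with probability $T^{-2}$. By the maximal Azuma–Hoeffding inequality, the partial sums of $r_t-E_t[r_t]$ in a run stay within $\pm\varepsilon n$, except with probability $T^{-2}$. At most $T$ runs begin, so failures add at most $2$ to the expected regret. Assume that none occurs.

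Then $V^\star-3\varepsilon\le\hat v\le V^\star+\varepsilon$. If $R_s$ is the regret of the second run after $s$ episodes, it follows that

$$R_s-4\varepsilon n\le S_s\le R_s+2\varepsilon n.$$

This has three consequences.

- If $\hat\pi\ne\pi^\star$, then $R_s\le2\varepsilon n$, so the algorithm does not commit.
- The second run has regret at most $8\varepsilon n+1$. The stage therefore costs $O(\Lambda/(\alpha\varepsilon))$.
- If $\varepsilon<\Delta/8$, the first run gives total weight less than $n/4$ to suboptimal policies, so $\hat\pi=\pi^\star$. A full second run would have $R_n\ge\Delta n>8\varepsilon n$, so the algorithm commits.

Every stage that is played thus has $\varepsilon\ge\Delta/16$. Summing the geometric series of stage costs proves the theorem. ∎

### C.2 Covering the target with an oracle

We now work under the assumptions of Theorem 9, with $\Lambda=\ln(4NT)$. For a list $A$ of policies, with repetitions allowed, let $c_A(\tau)=\sum_{\pi\in A}\pi(\tau)$. Let $h(n)=\sum_{i=1}^n1/i$. For two lists $S$ and $A$, define

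$$F_{S|A}:=h(c_A+c_S)-h(c_A).$$

Then $F_{\pi|A}(\tau)=\pi(\tau)/(c_A(\tau)+1)$ and $0\le F_{S|A}\le h(|S|)$. Also $F_{S|A}\le\sum_{\pi\in S}F_{\pi|A}$.

Fix $\gamma\le1/48$ and prices $\psi(\pi)\ge\gamma$, and write $\psi(S)=\sum_{\pi\in S}\psi(\pi)$. Set

$$J=\lceil2\log_2(1/\gamma)\rceil+2,\qquad\xi=\frac1{10J},\qquad m=\Big\lceil\frac{2J\Lambda}{\xi^2\gamma}\Big\rceil,\qquad\kappa_j=1+\frac{j-1}J.$$

Start with $A$ empty. In round $j=1,\dots,J$, observe $m$ fresh target trajectories, with empirical law $\hat Q_j$. While some $\pi$ satisfies $\hat Q_j[F_{\pi|A}]>\kappa_j\psi(\pi)$, append it to $A$.

**Lemma 11** *The procedure terminates with $\psi(A)\le J^2$. With probability at least $1-J/T$, every $\pi\in\Pi$ satisfies $Q[F_{\pi|A}]\le3\psi(\pi)$.*

*Proof.* Let $S_j$ be the list appended in round $j$, and let $A_j$ be the whole list after that round. Telescoping gives

$$\hat Q_j[F_{S_j|A_{j-1}}]>\kappa_j\psi(S_j)\quad\text{if }S_j\text{ is nonempty}.\tag{5}$$

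The same holds for every nonempty initial part $S$ of $S_j$, so $\gamma|S|\le\psi(S)\le1+\ln|S|$. Hence the round ends with $|S_j|\le\gamma^{-2}$ and $\psi(S_j)\le J$. This proves the first claim. The stopping rule also gives

$$\hat Q_j[F_{S|A_j}]\le\kappa_j\psi(S)\quad\text{for every list }S.\tag{6}$$

For a fixed $F$ with values in $[0,J]$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$|\hat Q_j[F]-Q[F]|\le\sqrt{\frac{2JQ[F]x}m}+\frac{2Jx}{3m}\le\xi Q[F]+\frac{2Jx}{\xi m}.$$

Condition on the past before round $j$. Apply this bound to $F=F_{S|A_{j-1}+D}$, where $+$ denotes concatenation, for all lists $D$ and $S$ with $1\le|S|\le\gamma^{-2}$. Take $x=n\Lambda$, where $n=|D|+|S|$. There are at most $nN^n$ pairs for each $n$. So, except with probability $\sum_{n\ge1}2n(4T)^{-n}\le1/T$, all pairs satisfy

$$|\hat Q_j[F]-Q[F]|\le\xi Q[F]+\xi\gamma(|D|+|S|).\tag{7}$$

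Assume that (7) holds in every round. We claim that $|S_{j+1}|\le|S_j|/2$. Suppose not, and put $S=S_{j+1}$ and $F=F_{S|A_j}$. Then $S$ is nonempty and $\gamma(|S_j|+|S|)\le3\psi(S)$. Use (6), and (7) in round $j$ with $D=S_j$:

$$(1-\xi)Q[F]\le(\kappa_j+3\xi)\psi(S).$$

In particular $Q[F]\le3\psi(S)$. Now use (5), and (7) in round $j+1$ with $D$ empty:

$$\kappa_{j+1}\psi(S)<(1+\xi)Q[F]+\xi\psi(S)\le(\kappa_j+10\xi)\psi(S)=\kappa_{j+1}\psi(S).$$

This contradiction proves the claim.

Since $|S_1|\le\gamma^{-2}<2^{J-1}$, the list $S_J$ is empty. Apply (6) and (7) in round $J$, with $S=(\pi)$ and $D$ empty. They give $(1-\xi)Q[F_{\pi|A}]\le(2+\xi)\psi(\pi)$, which proves the lemma. ∎

### C.3 Proof of Theorem 9

Let $\varepsilon_{\min}=\ln^2T\sqrt{\Lambda/(\alpha T)}$. We may assume $\alpha\ge1/T$ and $\varepsilon_{\min}\le1/2$, since otherwise the bound is trivial. We build estimates $U_k$, starting from $U_0=0$, such that

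$$U_k(\pi)\le V(\pi)+2^{-k}\ \text{ for all }\pi,\qquad U_k(\pi^\star)\ge V^\star-2^{-k}.\tag{8}$$

For each $k\ge1$ with $\varepsilon:=2^{-k}\ge\varepsilon_{\min}$, stage $k$ proceeds as follows.

1. Set $\gamma=\alpha\varepsilon/24$, $G=\max_\pi U_{k-1}(\pi)-U_{k-1}$ and $\psi=\gamma\big(1+G/(4\varepsilon)\big)$.
2. Build $A$ as in C.2, playing any policy in $\Pi$ while watching the target.
3. Play each entry of $A$ for $\ell=\lceil4\Lambda/\varepsilon\rceil$ episodes. Summing over these episodes, set

$$U_k(\pi)=\frac1\ell\sum_t\frac{r_t\,\pi(\tau_t)}{c_A(\tau_t)+1}.$$

This is an implicit-exploration estimate (Kocák et al., 2014). After the last stage, the algorithm commits to a maximizer of $U_k$.

*Induction.* Condition (8) holds for $k=0$. Suppose that it holds for $k-1$. Then $G(\pi^\star)\le4\varepsilon$ and $V^\star-V(\pi)\le G(\pi)+4\varepsilon$. In other words,

$$\psi(\pi^\star)\le2\gamma,\qquad V^\star-V(\pi)\le4\varepsilon\psi(\pi)/\gamma.\tag{9}$$

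Condition on $A$, and let $b(\pi)=P^\pi[\bar r/(c_A+1)]$. The trajectory laws of the entries of $A$ sum to $e\,c_A$, so $U_k(\pi)$ has mean $V(\pi)-b(\pi)$. The summands of $\ell U_k(\pi)$ are independent and lie in $[0,1]$. Their second moments sum to at most $\ell P^\pi[\bar rc_A/(c_A+1)^2]\le\ell b(\pi)$. By Bernstein's inequality, except with probability $1/T$, every $\pi$ satisfies

$$|U_k(\pi)-V(\pi)+b(\pi)|\le\sqrt{\frac{2b(\pi)\Lambda}\ell}+\frac{2\Lambda}{3\ell}\le b(\pi)+\frac\varepsilon2 .$$

The law $P^\star$ is supported on trajectories with $\pi^\star(\tau)=1$. Assumption 1, Lemma 11 and (9) therefore give

$$b(\pi^\star)\le Q[F_{\pi^\star|A}]/\alpha\le6\gamma/\alpha=\varepsilon/4 .$$

The last two displays prove (8) for $k$.

*Regret.* Step 2 costs at most $Jm$. By (9) and Lemma 11, step 3 costs at most $4\ell\varepsilon J^2/\gamma$. Since $J=O(\ln T)$, stage $k$ costs $O(\Lambda\ln^4T/(\alpha\varepsilon))$. By (8), the final policy is within $4\varepsilon_{\min}$ of $V^\star$. The failure probabilities sum to $O(\ln^2T/T)$. Thus

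$$E[R(T)]=O\Big(\frac{\Lambda\ln^4T}{\alpha\varepsilon_{\min}}+\varepsilon_{\min}T+\ln^2T\Big)=O\Big(\ln^2T\sqrt{T\Lambda/\alpha}\Big).$$

*Oracle calls.* Each test in C.2 maximizes $\hat Q_j[F_{\pi|A}]+\kappa_j\gamma U_{k-1}(\pi)/(4\varepsilon)$ over $\pi$. This is a nonnegative combination of terms $\pi(\sigma)$, so it takes one call. Maximizing $U_k$ also takes one call. Since $|A|\le J^2/\gamma$, a stage makes $O(J^2/\gamma)$ calls. The total is $O(\ln^2T/(\alpha\varepsilon_{\min}))=O(\sqrt{T/\alpha})$. ∎
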